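# The Bayes Risk of Finite-Rank Spiked Matrix Models with Multi-Matrix Trace Ensemble Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal of fixed rank with i.i.d. rows is observed in several square matrices. The noise matrices may be dependent: they are drawn jointly from a trace ensemble whose potential is a noncommutative polynomial. We assume that they have bounded norms and a limiting joint law, and that the prior has all moments and a nonsingular covariance. We prove a formula for the limiting mutual information at every signal strength, with no convexity or commutativity assumption. For almost every Gaussian side channel, however weak, the formula also gives the Bayes risk. The noise enters through one explicit matrix-valued noncommutative polynomial. For bounded or Gaussian priors, the same polynomial defines a message passing algorithm that is optimal among iterative algorithms with a given number of rounds. It approaches the Bayes risk whenever its state evolution has a unique fixed point.

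## 1 Introduction

A signal $X\in\mathbb R^{N\times r}$ is to be estimated from $K$ observed matrices

$$Y_k=\frac1N X\Theta_kX^\top+W_k,\qquad k=1,\dots,K.\tag{1}$$

The integers $r,K$ and the $r\times r$ matrices $\Theta_k$ are fixed as $N\to\infty$. Each observation is symmetric or antisymmetric: $W_k^\top=\epsilon_kW_k$ and $\Theta_k^\top=\epsilon_k\Theta_k$, with $\epsilon_k=\pm1$. A general square matrix counts as two observations. The model therefore covers multi-spike PCA, several views of correlated signals, asymmetric spikes $uv^\top$, and noise-only control matrices ($\Theta_k=0$).

**Gaussian Noise Model.** For Gaussian noise, the mutual information is known from the work of Lelarge and Miolane [1], Reeves [2], and Chen, Mourrat and Xia [3], among others. The case of general $\Theta_k$ is nonconvex. Its solution in [3] uses the joint convexity of the free energy in the signal-to-noise ratios of Gaussian channels. Sharp spectral methods for multi-view Gaussian models appear in [4, 5].

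**Rotationally Invariant Noise Model.** Much less has been proved outside the Gaussian case.

- *Algorithms.* Message passing for one rotationally invariant matrix was developed in [6, 7]. Barbier, Camilli, Mondelli and Sáenz [8] found that the matrix should first be preprocessed. For $K=r=1$, Dudeja, Liu and Ma [9] derived the optimal orthogonal approximate message passing (OAMP) algorithm.
- *Information-theoretic limits.* The authors of [9] conjectured that the fixed point equations of OAMP give the Bayes risk for trace ensembles. They also asked for multi-rank and asymmetric extensions. Replica computations support the conjecture [8, 10] and a rectangular analogue [11]. Nearby rigorous results concern other models: linear regression at high temperature [12], and an Ising spin glass without a planted signal [13].

**Our Contributions.** We work under Assumptions 1 and 2 below.

- We find a noncommutative polynomial $\phi$ that replaces the scalar preprocessing function of [8, 9, 10] (Lemma 1).
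- We determine the limiting mutual information in (1), and the Bayes risk for almost every Gaussian side channel (Theorem 1). The case $K=r=1$ gives the conjecture of [9] for polynomial potentials and such side information.
- We extend the algorithmic optimality theorem of [9] to (1) (Theorem 2). For bounded or Gaussian priors, the two theorems together decide when iterative algorithms reach the Bayes risk.

The main difficulty is the case $r>1$. The order parameters are then matrices, and the convexity used in [3] is unavailable. Our argument uses the Loewner order in its place.

**Organization.** Section 2 gives the assumptions, Section 3 the results, and Section 4 the ideas of the proofs. The appendices contain the full proofs.

**Notation.** Identity matrices are written $1$. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm. For symmetric matrices, "increasing" and "comparable" refer to the Loewner order $\preceq$, in the weak sense. We write $\mathsf g=\mathcal N(0,1_r)$. The notation $u\simeq v$ means $\|u-v\|^2/N\to0$ in probability, and "w.h.p." means with probability tending to one.

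## 2 Preliminaries

### 2.1 Signal and Noise Models

**Assumption 1.** The rows $X_i$ are i.i.d. with law $\pi$. This law has all moments, second moment matrix $1$, and a nonsingular covariance. We also observe $A_i=s^{1/2}X_i+G_i$, where $s\succeq0$ and the $G_i\sim\mathsf g$ are independent of each other and of $X$.

The normalization of the second moment can be absorbed into the $\Theta_k$. Let $\mathcal P$ be the algebra of real polynomials in noncommuting variables $w_1,\dots,w_K$. Its transposition reverses products and satisfies $w_k^\top=\epsilon_kw_k$.

**Assumption 2.** The tuple $W$ is independent of $(X,G)$ and has density proportional to $\exp(-\frac N2\operatorname{Tr}V(W))$, where $V=V^\top\in\mathcal P$. Moreover:

1. $\max_k\|W_k\|_{\rm op}$ is bounded in every $L^p$, and is at most a constant $R$ w.h.p.
2. For every $P\in\mathcal P$, $N^{-1}\operatorname{Tr}P(W)$ converges in probability to a constant $\tau(P)$.

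These conditions hold for one symmetric matrix with any confining polynomial potential [14]. By asymptotic freeness, they hold for independent matrices of this kind and for invertible linear mixtures of them. For general interacting potentials, convergence is a separate problem (see [15]), and we take it as a hypothesis.

### 2.2 The Noncommutative Law in the Signal Direction

For a monomial $P$, define

$$\mathcal D_kP=\sum_{P=P_1w_kP_2}P_2P_1,\qquad T_kP=\sum_{P=P_1w_kP_2}P_1\,\tau(P_2),$$

and extend linearly. The central object of the paper is the $r\times r$ matrix of polynomials

$$\phi=1-\sum_k\Theta_k^\top\otimes\mathcal D_kV+\sum_{k,l}\Theta_k^\top\Theta_l^\top\otimes T_l\mathcal D_kV.\tag{2}$$

For independent standard Gaussian noise, $\phi=1-\sum_k\Theta_k\otimes w_k+\sum_k\Theta_k\Theta_k^\top$.

Let $\mathcal A$ be the completion of $\mathcal P$ under uniform convergence in operator norm on matrix tuples, of any size, with norms at most $R+1+\max_k\|\Theta_k\|_{\rm op}$. The tuple $Y$ is of this kind w.h.p.

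An element $P\in M_r(\mathcal A)$ gives an $Nr\times Nr$ matrix $P(Y)$. It acts on $x=\operatorname{vec}X$, the stacked columns of $X$. We apply $\tau$ entrywise and put $\tau_r=\operatorname{Tr}\circ\tau$. Since $Y-W$ has bounded rank, $N^{-1}\operatorname{Tr}P(Y)\to\tau_r(P)$. Continuous functions of symmetric elements of $M_r(\mathcal A)$ lie in $M_r(\mathcal A)$. In particular, so do the positive and negative parts $\phi_\pm$.

**Lemma 1.** We have $\phi=\phi^\top$ and $\tau_r(\phi_-)=0$. The limits in probability

$$\nu(P)=\lim\frac{X^\top P(Y)X}{N}\quad(P\in\mathcal A),\qquad\nu_r(P)=\lim\frac{x^\top P(Y)x}{N}\quad(P\in M_r(\mathcal A))$$

exist, and

$$\nu_r(P\phi_+)=\nu_r(\phi_+P)=\tau_r(P)\qquad\text{for all }P\in M_r(\mathcal A).\tag{3}$$

For an $r\times r$ matrix $\rho\succ0$, define

$$\mathcal G(\rho)=\tfrac12\tau_r\big(\log(\phi_++\rho)\big),\qquad m(\rho)=2\nabla\mathcal G(\rho)=\tau\big((\phi_++\rho)^{-1}\big).$$

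### 2.3 Gaussian Channels

Let $\mathsf X\sim\lambda$ be observed as $u^{1/2}\mathsf X+\mathsf G$, where $\mathsf G\sim\mathsf g$. We call $u\succeq0$ the SNR. Let $I_\lambda(u)$ be the mutual information, $\mathsf C$ the posterior covariance, and $m_\lambda(u)=\mathbb E\,\mathsf C$ the MMSE matrix. Thus $I_{\mathsf g}(u)=\frac12\log\det(1+u)$.

**Fact 1** (see [16]). Suppose that $n$ rows are observed at SNR $u$, in addition to arbitrary other data. Let $D(u)\succ0$ be their average MMSE matrix. Then:

1. The mutual information is concave in $u$, with gradient $\frac n2D(u)$.
2. The map $u\mapsto D(u)^{-1}-u$ is increasing.
3. For a single row, $\nabla m_\lambda(u)[\Delta]=-\mathbb E[\mathsf C\Delta\mathsf C]$.

Item 2 follows by correcting the old estimate linearly with a new observation of SNR $\Delta\succeq0$. This gives $D(u+\Delta)\preceq(D(u)^{-1}+\Delta)^{-1}$.

We will often use that, when concave functions converge, their gradients converge at points where the limit is differentiable.

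## 3 Main Results

Fix $s\succ0$ and define

$$\mathscr F_1(\rho)=m(\rho)^{-1}-1-\rho,\qquad\mathscr F_2(\gamma)=m_\pi(s+\gamma)^{-1}-1-\gamma.$$

A *fixed point* is a pair $\gamma\succeq0$, $\rho\succ0$ with

$$\gamma=\mathscr F_1(\rho),\qquad\rho=\mathscr F_2(\gamma).\tag{4}$$

Fixed points are stationary points of the potential

$$\Phi(\gamma,\rho)=I_\pi(s+\gamma)+\mathcal G(\rho)-\tfrac12\log\det(1+\gamma+\rho),$$

which has the expectation-consistent form of Opper and Winther [17].

### 3.1 The Mutual Information and the Bayes Risk

**Theorem 1.** Suppose that Assumptions 1 and 2 hold and $s\succ0$. The set of fixed points is nonempty and compact, and

$$\lim_{N\to\infty}\frac1NI(X;Y,A)=\mathcal R(s):=\min\{\Phi(\gamma,\rho):(\gamma,\rho)\text{ solves (4)}\}.$$

The minimizer $(\gamma_*,\rho_*)$ is unique for Lebesgue-almost every $s$. Whenever it is unique, the posterior mean $\hat X=\mathbb E[X\mid Y,A]$ satisfies

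$$\frac1N\mathbb E\,(X-\hat X)^\top(X-\hat X)\longrightarrow m_\pi(s+\gamma_*).$$

Without side information, $N^{-1}I(X;Y)\to\lim_{s\to0}\mathcal R(s)$.

**Remark 1.** For one symmetric matrix and $r=1$, (2) is the polynomial $\phi_{\rm poly}$ of [9]. The substitution $\omega=\gamma/(1+\gamma)$ turns (4) into the fixed point equations of that paper.

### 3.2 The Optimal OAMP Algorithm

Set $\gamma_0=0$, $\rho_t=\mathscr F_2(\gamma_{t-1})$ and $\gamma_t=\mathscr F_1(\rho_t)$. Let $\eta_t(u,a)$ be the posterior mean of $\mathsf X\sim\pi$ given $\mathsf A=a$ and $\gamma_t\mathsf X+\gamma_t^{1/2}\mathsf G'=u$, where $\mathsf G'\sim\mathsf g$ is independent. Starting from $u_0=0$, iterate in $\mathbb R^{Nr}$:

$$f_t=m_\pi(s+\gamma_{t-1})^{-1}\eta_{t-1}(u_{t-1},A)-u_{t-1},\qquad u_t=m(\rho_t)^{-1}\big(\phi_+(Y)+\rho_t\big)^{-1}f_t-f_t.\tag{5}$$

Here $\eta_t$ and the $r\times r$ matrices act row by row. The estimate after $t$ rounds is $\eta_t(u_t,A)$.

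**Definition 1.** In each round, an *iterative algorithm* forms finitely many vectors by applying Lipschitz functions, row by row, to $A$ and the vectors computed so far. It then multiplies them by finitely many matrices $P(Y)$ with $P\in\mathcal A$. Its estimate is a Lipschitz row-wise function of $A$ and the computed vectors. None of these choices depends on $N$.

**Theorem 2.** Suppose that Assumptions 1 and 2 hold and $s\succ0$. If $\hat X$ is produced by an iterative algorithm in $t$ rounds, then $N^{-1}(X-\hat X)^\top(X-\hat X)$ converges in probability to a limit $\succeq m_\pi(s+\gamma_t)$. If $\pi$ is Gaussian or has bounded support, algorithm (5) attains equality.

### 3.3 Information-Theoretic v.s. Computational Limits

Both maps in (4) are increasing (Appendix A.3), so $\gamma_t$ increases to the least fixed point $\gamma_\infty$. The map $m_\pi$ is decreasing, and it is injective by Fact 1(3). The two theorems therefore give the following dichotomy.

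**Corollary 1.** In the setting of Theorem 1, suppose that the minimizer is unique and that $\pi$ is Gaussian or has bounded support.

1. If $\gamma_*=\gamma_\infty$, the limiting error of (5) tends to the Bayes risk as $t\to\infty$. This is the case whenever (4) has only one solution.
2. Otherwise, the limiting squared errors of all iterative algorithms exceed the Bayes risk by at least a fixed positive constant.

## 4 Proof Ideas

**The Gaussian prior.** The likelihood depends on a candidate signal only through finitely many quadratic forms. Identity (3) shows that a Gaussian measure with precision $\phi_+(Y)+\rho$ reproduces the true values of all these forms. This gives the mutual information for $\pi=\mathsf g$ without any convexity of $V$. The identity itself rests on the fact that the $\mathcal D_kV$ are Voiculescu's conjugate variables [18].

**Replacing rows.** We move between $\pi$ and $\mathsf g$ one row at a time. Suppose a small fraction of the rows, the *reservoir*, is Gaussian. Rotations of the reservoir preserve the model. A projection central limit theorem, in the spirit of [19, 20], then shows that each row sees the remaining data as a Gaussian channel with some SNR $\gamma$.

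**Finding a fixed point.** We replace rows by Gaussian rows whose side information is chosen adaptively to keep their MMSE unchanged. Such a replacement raises the reservoir's error when the reservoir is better informed, and lowers it when the reservoir is less informed. This traps $\gamma$ near its initial value, so $\gamma$ solves (4). Adaptive interpolation is due to Barbier and Macris [21], and order-preserving paths were used by Reeves [2].

**Selecting the minimizer.** We then restore the rows with law $\pi$, along a path on which $\gamma_*$ is always a fixed point. If several phases coexist at some time, they include a largest and a smallest one. So we only need to exclude competitors that are *comparable* with $\gamma_*$. For these, a monotone iteration would produce a fixed point with potential below the minimum.

**Algorithms.** Theorem 2 follows the orthogonalization strategy of [9, 22, 23], with Haar conditioning as in [24]. Identity (3) identifies the best matrix denoiser.

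## 5 Conclusion and Future Work

Under our assumptions, the polynomial (2) determines both the statistical limit of model (1) and the limit of iterative algorithms. We have not treated non-polynomial potentials, rectangular observations, or growing rank. The statements on estimation error require $s\succ0$. Theorem 2 concerns only the algorithms of Definition 1, and does not rule out other polynomial-time methods.

## References

1. M. Lelarge, L. Miolane. Fundamental limits of symmetric low-rank matrix estimation. *Probab. Theory Relat. Fields*, 2019.
2. G. Reeves. Information-theoretic limits for the matrix tensor product. *IEEE J. Sel. Areas Inf. Theory*, 2020.
3. H.-B. Chen, J.-C. Mourrat, J. Xia. Statistical inference of finite-rank tensors. *Ann. H. Lebesgue*, 2022.
4. X. Yang, S. Sen, Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
5. H. Du, H. Hu, S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
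6. Z. Fan. Approximate message passing algorithms for rotationally invariant matrices. arXiv:2008.11892.
7. X. Zhong, T. Wang, Z. Fan. Approximate message passing for orthogonally invariant ensembles. arXiv:2110.02318.
8. J. Barbier, F. Camilli, M. Mondelli, M. Sáenz. Bayes-optimal limits in structured PCA, and how to reach them. arXiv:2210.01237.
9. R. Dudeja, S. Liu, J. Ma. Optimality of approximate message passing algorithms for spiked matrix models with rotationally invariant noise. arXiv:2405.18081.
10. J. Barbier, F. Camilli, M. Mondelli, Y. Xu. Information limits and Thouless–Anderson–Palmer equations for spiked matrix models with structured noise. arXiv:2405.20993.
11. Q. Chen, R. Skerk, J. Barbier, F. Camilli, J. Ma, H. Zhang. Information-theoretic limits for rectangular spiked matrix models with rotationally invariant noise. arXiv:2610.16797.
12. Y. Li, Z. Fan, S. Sen, Y. Wu. Random linear estimation with rotationally-invariant designs: asymptotics at high temperature. *IEEE Trans. Inf. Theory*, 2024.
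13. OpenAI. All-temperature pressure for orthogonally invariant Ising spin glasses. Preprint, github.com/openai/math, 2026.
14. G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices*. Cambridge, 2010.
15. A. Guionnet, É. Maurel-Segala. Matrix models at low temperature. arXiv:2210.05239.
16. G. Reeves, H. Pfister, A. Dytso. Mutual information as a function of matrix SNR for linear Gaussian channels. *ISIT*, 2018.
17. M. Opper, O. Winther. Expectation consistent approximate inference. *J. Mach. Learn. Res.*, 2005.
18. D. Voiculescu. The analogues of entropy and of Fisher's information measure in free probability theory V. *Invent. Math.*, 1998.
19. P. Diaconis, D. Freedman. Asymptotics of graphical projection pursuit. *Ann. Statist.*, 1984.
20. G. Reeves, H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*, 2019.
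21. J. Barbier, N. Macris. The adaptive interpolation method. *Probab. Theory Relat. Fields*, 2019.
22. M. Celentano, A. Montanari, Y. Wu. The estimation error of general first order methods. arXiv:2002.12903.
23. A. Montanari, Y. Wu. Statistically optimal first order algorithms: a proof via orthogonalization. arXiv:2201.05101.
24. S. Rangan, P. Schniter, A. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.
25. K. Venkat, T. Weissman. Pointwise relations between information and estimation in Gaussian noise. *IEEE Trans. Inf. Theory*, 2012.

## Appendix A Preliminary Results

### A.1 Proof of Lemma 1

Put $\xi_k=\mathcal D_kV$. Since $V=V^\top$, we have $\xi_k^\top=\epsilon_k\xi_k$.

The polynomial $T_l\xi_k$ is the sum of $P_1\tau(P_2)$ over all cyclic readings $w_kP_1w_lP_2$ of the terms of $V$. Transposition turns such a reading into $\epsilon_k\epsilon_l\,w_lP_1^\top w_kP_2^\top$. Hence $(T_l\xi_k)^\top=\epsilon_k\epsilon_lT_k\xi_l$, and $\phi=\phi^\top$.

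Next, integrate $P(W)_{ij}$ by parts in the direction $E_{ij}+\epsilon_kE_{ji}$ of $W_k$, and sum over $i,j$. For a monomial $P$ this gives

$$\mathbb E\sum_{P=P_1w_kP_2}\big[\operatorname{Tr}P_1\operatorname{Tr}P_2+\epsilon_k\operatorname{Tr}P_1P_2^\top\big]=N\,\mathbb E\operatorname{Tr}(\xi_kP).$$

Dividing by $N^2$ gives the Schwinger–Dyson equation $\tau(T_kP)=\tau(\xi_kP)$.

On $M_r(\mathcal P)$, define $\Omega Q=Q-\sum_k(T_kQ)\Theta_k^\top$. This map is bijective, because each $T_k$ lowers degrees. We claim that

$$(\Omega Q)(Y)\,x\simeq Q(W)\,x.\tag{6}$$

This is clear for constant $Q$. Rotational invariance gives $X^\top P(W)X/N\to\tau(P)1$ for $P\in\mathcal P$. Therefore

$$Y_kQ(W)x\simeq\big(w_kQ+\tau(Q)\Theta_k^\top\big)(W)\,x.$$

On the other hand, $T_l(w_kQ)=\delta_{kl}\tau(Q)+w_kT_lQ$ implies

$$\Omega\big(w_kQ+\tau(Q)\Theta_k^\top\big)=w_k\,\Omega Q.$$

So (6) passes from $Q$ to $w_kQ$, and it holds for all $Q$ by induction. It follows that $\nu$ and $\nu_r$ exist on polynomials. By approximation, they exist on $\mathcal A$ and $M_r(\mathcal A)$.

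Let $\zeta=1-\sum_k\Theta_k^\top\otimes\xi_k$. Then $\zeta=\zeta^\top$ and $\phi=\Omega\zeta$. For $P=\Omega Q$, (6) and the Schwinger–Dyson equation give

$$\nu_r(\phi P)=\tau_r(\zeta Q)=\tau_r(Q)-\sum_k\operatorname{Tr}\big(\tau(T_kQ)\Theta_k^\top\big)=\tau_r(P).$$

By transposition and approximation, $\nu_r(P\phi)=\nu_r(\phi P)=\tau_r(P)$ on $M_r(\mathcal A)$.

Taking $P=\phi_-$ gives $-\nu_r(\phi_-^2)=\tau_r(\phi_-)\ge0$, so both sides vanish. By Cauchy–Schwarz, $\nu_r(P\phi_-)=\nu_r(\phi_-P)=0$ for all $P$. This proves (3). ∎

### A.2 The Gaussian Prior

A *configuration* assigns a *type* $(\lambda_i,\varrho_i)$ to each row. The rows $X_i\sim\lambda_i$ are independent, and $A_i=\varrho_i^{1/2}X_i+G_i$. The laws range over a fixed finite set satisfying Assumption 1. "Uniformly" means uniformly over configurations whose SNRs lie in any given bounded set.

Let $\lambda=\bigotimes_i\lambda_i$. The *information density* is

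$$\iota=\log\frac{p(Y,A\mid X)}{p(Y,A)}=-\log\int e^{\mathcal L(X,X')}\lambda(dX'),$$

where, with $d_i=\varrho_i^{1/2}(X_i-X_i')$,

$$\mathcal L=-\frac N2\Big[\operatorname{Tr}V\Big(W+\frac{X\Theta X^\top-X'\Theta X'^\top}N\Big)-\operatorname{Tr}V(W)\Big]-\sum_i\Big(\langle G_i,d_i\rangle+\frac{\|d_i\|^2}2\Big).$$

Its mean is $\mathcal I=I(X;Y,A)$.

The bracket is a fixed polynomial in normalized bilinear forms of $X$ and $X'$. Jensen's inequality gives $\iota\le-\int\mathcal L\,d\lambda$, and we also have $\mathbb Ee^{-\iota}\le1$. Hence $\iota/N$ is uniformly bounded in every $L^p$.

**Proposition 1.** If all rows have type $(\mathsf g,\rho)$ with $\rho\succ0$, then $\iota/N\to\mathcal G(\rho)$ in probability and in mean.

*Proof.* The likelihood of $Y$ given $X'$ depends on $X'$ through finitely many forms $x'^\top P(Y)x'/N$. Add $P=1$ and $P=\phi_+$ to this list. Let $\mathcal T$ be the set of $x'$ for which each form is within $\delta$ of $\nu_r(P)$.

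The set $\mathcal T$ is determined by $Y$ and contains $x$ w.h.p. Its posterior probability therefore tends to one. So restricting the integral that defines $\iota$ to $\mathcal T$ changes $\iota$ by $o(1)$ in probability.

Put $B=\phi_+(Y)+\rho$ and $y=\rho x+\rho^{1/2}g$, where $g=\operatorname{vec}G$. On $\mathcal T$, w.h.p., the first term of $\mathcal L$ is $O(\delta N)$. So is

$$\tfrac12x^\top(\phi_+(Y)-1)x-\tfrac12x'^\top(\phi_+(Y)-1)x'.$$

Replace the former by the latter and complete the square. With $\Gamma=\mathcal N(B^{-1}y,B^{-1})$ and $z=x-B^{-1}y$, we get

$$\iota=\tfrac12\log\det B-\tfrac12z^\top Bz+\tfrac12\|x\|^2-\log\Gamma(\mathcal T)+O(\delta N).\tag{7}$$

Since $z=B^{-1}(\phi_+(Y)x-\rho^{1/2}g)$, identity (3) gives

$$z^\top Bz/N\to\nu_r(\phi_+B^{-1}\phi_+)+\tau_r(B^{-1}\rho)=r=\lim\|x\|^2/N.$$

Here $B$ also denotes the element $\phi_++\rho$.

It remains to show that $\Gamma(\mathcal T)\to1$. A sample from $\Gamma$ has the form

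$$x'=(1-B^{-1}\phi_+(Y))x+B^{-1}\rho^{1/2}g+B^{-1/2}g',$$

with $g'$ an independent standard Gaussian vector. By (3), $x'^\top P(Y)x'/N$ converges to

$$\big[\nu_r(P)-2\tau_r(PB^{-1})+\tau_r(PB^{-1}\phi_+B^{-1})\big]+\tau_r(PB^{-1}\rho B^{-1})+\tau_r(PB^{-1})=\nu_r(P).$$

Thus $\Gamma(\mathcal T)\to1$ in probability. Divide (7) by $N$ and let $\delta\to0$. ∎

### A.3 Descent of the Potential

By Proposition 1 and Fact 1, $m(\rho)$ is the limiting MMSE matrix for the Gaussian prior. Hence $\mathscr F_1$ is increasing and $\mathscr F_1\succeq0$. It is bounded, because $m(\rho)\succeq(\rho+\|\phi\|_{\rm op})^{-1}$.

The map $\mathscr F_2$ is increasing by Fact 1. Comparison with linear estimation gives $\mathscr F_2\succeq s$. Both maps are smooth. So the set of fixed points is compact, and it contains the limit of $(\gamma_t,\rho_t)$.

**Lemma 2.** Let $\rho\succ0$ and $\gamma=\mathscr F_1(\rho)$. If $\mathscr F_2(\gamma)$ is comparable with $\rho$, then some fixed point has potential at most $\Phi(\gamma,\rho)$.

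*Proof.* Iterate $\rho^{j+1}=\mathscr F_2(\gamma^j)$, $\gamma^{j+1}=\mathscr F_1(\rho^{j+1})$ from $(\gamma,\rho)$. The sequence is monotone and bounded, so it converges to a fixed point. We have

$$2\nabla_\rho\Phi=(1+\rho+\mathscr F_1(\rho))^{-1}-(1+\rho+\gamma)^{-1},$$
$$2\nabla_\gamma\Phi=(1+\gamma+\mathscr F_2(\gamma))^{-1}-(1+\gamma+\rho)^{-1}.$$

Suppose the sequence increases. The first gradient is $\preceq0$ on the segment from $(\gamma^j,\rho^j)$ to $(\gamma^j,\rho^{j+1})$. The second is $\preceq0$ on the segment from there to $(\gamma^{j+1},\rho^{j+1})$. If the sequence decreases, both the gradients and the directions change sign. In either case $\Phi$ does not increase. ∎

## Appendix B Replacing One Row

Call $\pi$ *regular* if it has a continuous density whose support is a solid ellipsoid. Then $d\pi/d\mathsf g$ is bounded and continuous.

### B.1 Stability and Concentration

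The distance between two configurations is

$$\frac1N\sum_i\big[W_2^2(\lambda_i,\tilde\lambda_i)+\|\varrho_i^{1/2}-\tilde\varrho_i^{1/2}\|^2\big],$$

where $W_2$ denotes the Wasserstein distance.

**Lemma 3.** Two configurations at distance at most $\delta\in(0,1]$ can be coupled, with the same $W$, so that $|\iota-\tilde\iota|\le C\sqrt\delta N$ w.h.p., uniformly. The constant $C$ does not depend on the laws of the rows.

*Proof.* Use the same $G$, and let $\kappa$ be the product of optimal couplings of the rows. Let $\mathcal S$ be the set of pairs $(X,\tilde X)$ such that $\|X\|^2,\|\tilde X\|^2\le2rN$ and

$$\|X-\tilde X\|^2+\sum_i\|\varrho_i^{1/2}X_i-\tilde\varrho_i^{1/2}\tilde X_i\|^2\le C\delta N.$$

Chebyshev's inequality gives $\kappa(\mathcal S)\to1$. So the posterior probability of $\mathcal S$, given the data of the first model, also tends to one.

The function $\mathcal L$ is $C\sqrt N$-Lipschitz in $X$, $X'$ and $(d_i)$ when these and $G$ have norms $O(\sqrt N)$ and $\|W_k\|_{\rm op}\le R$. Hence, w.h.p.,

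$$e^{-\iota}\le2\int_{\mathcal S}e^{\mathcal L(X,X')}\kappa(dX',d\tilde X')\le2e^{C\sqrt\delta N}e^{-\tilde\iota}.$$

Exchanging the two models completes the proof. ∎

For nonconvex $V$ we have no concentration inequality for $W$. The next lemma avoids the need for one.

**Lemma 4.** Suppose that, with all rows of type $(\pi,s)$, $\iota/N$ does not converge in probability to $\mathcal R(s)$. Then, along a subsequence, $W$ can be conditioned on events invariant under conjugation by $SO(N)$ so that the new model has the following properties for laws in $\{\pi,\mathsf g\}$.

- **(a)** $\operatorname{Var}(\iota)=o(N^2)$ and $I(X;Y)\le CN$, uniformly.
- **(b)** At distance at most $\delta$, the values of $\mathcal I/N$ differ by at most $C\sqrt\delta+o(1)$, uniformly.
- **(c)** With all rows of type $(\mathsf g,\rho)$, $\rho\succ0$, we have $\mathcal I/N\to\mathcal G(\rho)$.
- **(d)** With all rows of type $(\pi,s)$, $\mathcal I/N$ stays bounded away from $\mathcal R(s)$.

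*Proof.* First take a sequence of configurations with a bounded number of types. Restrict the integral defining $\iota$ to $\|X'\|^2\le2rN$. This changes $\iota$ by $o(1)$ in probability.

Replace $W$ by $OWO^\top$, with $O$ Haar on $SO(N)$. Fix $W$ with norms at most $R$, and $X$ with $\|X\|^2\le2rN$. The restricted $\iota$ is then $CN$-Lipschitz in $O$ and $C\sqrt N$-Lipschitz in $G$. The Poincaré inequalities for $SO(N)$, with constant $C/N$, and for Gaussian measure bound its variance by $CN$.

Its mean over $(O,G)$ is $C\sqrt N$-Lipschitz in $X$. It is also invariant under even permutations of rows of the same type. The empirical law of the rows of each type is concentrated in $W_2$. So, after such a permutation, $X$ is within $o(\sqrt N)$ of a deterministic matrix, in probability. We conclude that

$$\iota/N-j(W)\to0\quad\text{in probability},$$

for a bounded, conjugation-invariant function $j$ that depends on $N$ and the configuration.

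Apply this to the configuration $(\pi,s)$. Along a subsequence, there are $c>0$ and invariant events $E_0\subset\{\max_k\|W_k\|_{\rm op}\le R\}$, of probability at least $c$, on which $|j-\mathcal R(s)|\ge c$.

Fix $\delta>0$ and a bound on the SNRs. Up to even permutations, the configurations have a $\delta$-net of size independent of $N$, obtained by rounding SNRs and proportions. Partition $E_0$ according to the values of the corresponding functions $j$, rounded to precision $\delta$. One cell $E$ has probability bounded below.

By Lemma 3, conditionally on $E$, each $\iota/N$ is within $C\sqrt\delta$ of a constant w.h.p., uniformly. Now let the SNR bound grow and $\delta$ shrink with $N$, slowly and in such a way that $C\sqrt\delta\to0$. We can arrange that $\log\mathbb P(E)=o(N)$. We can also arrange that the exceptional probabilities above are $o(\mathbb P(E))$, as are those in Lemma 3 and Proposition 1 for rational parameters. Conditionally on $E$, $\iota/N$ remains bounded in every $L^p$, by the two inequalities in A.2.

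Finally, the information density of the new model is $\iota-\log\mathbb P(E\mid Y,A)$. Since

$$\mathbb E\big[\mathbb P(E\mid Y,A)^{-1}\,\big|\,E\big]\le\mathbb P(E)^{-1},$$

the correction is $o(N)$ in $L^2$. This gives (a)–(d), with (b) extending (c) to irrational $\rho$. ∎

### B.2 The Channel Seen by a Row

From here to the end of C.2, $\pi$ is regular. We work in a model with $SO(N)$-invariant noise that satisfies (a)–(c).

A *reservoir* is a set of $n=\varepsilon N+O(1)$ rows of type $(\mathsf g,\sigma)$. Let $D(\sigma)$ be their average MMSE matrix, and put

$$\gamma(\sigma)=D(\sigma)^{-1}-1-\sigma\succeq0.$$

The Gaussian maximum entropy bound gives

$$CN\ge I(X;Y)\ge I(X;Y\mid A)\ge-\frac n2\log\det\big((1+\sigma)D(\sigma)\big).$$

So $\gamma(\sigma)$ is bounded in terms of $\varepsilon$ and $\sigma$ alone. It is increasing by Fact 1. Let $\mathcal K=\{\sigma:1\prec\sigma\prec2\}$.

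**Lemma 5.** Fix $\varepsilon$, and let $i$ be a row outside the reservoir, of type $(\lambda,\varrho)$.

1. Its MMSE matrix is $m_\lambda(\varrho+\gamma(\sigma))$, up to an error.
2. Changing its type to $(\lambda',\varrho')$ changes $\mathcal I$ by $I_{\lambda'}(\varrho'+\gamma(\sigma))-I_\lambda(\varrho+\gamma(\sigma))$, up to an error.

The errors tend to zero in $L^1(\mathcal K,d\sigma)$, uniformly. The same holds if $\gamma$ is computed from a configuration that differs in a bounded number of rows.

*Proof.* Take any sequence of configurations. Pass to a subsequence along which the types of row $i$ converge and $\mathcal I(\sigma)/N$ converges to a concave function. By (b), changing boundedly many rows does not change this function.

The formulas in Step 3 show that the errors are bounded. So it suffices to prove that they vanish at each $\sigma$ where the limit is differentiable. At such a point $D(\sigma)\to D$ and $\gamma(\sigma)\to\gamma$.

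Give row $i$ the type $(\mathsf g,\sigma)$ and count it as part of the reservoir. Let $X_R$ be the reservoir rows and $M$ their posterior mean.

*Step 1: overlaps concentrate.* Fix $v\in\mathbb R^r$ and put $\chi=X_Rv$. Add the observation $u\chi+B_u$, $0\le u\le\delta$, where $B$ is a Brownian motion. At time $u$ the reservoir has SNR $\sigma+uvv^\top$. Let $\hat\chi_u$ be the posterior mean of $\chi$. Differentiability at $\sigma$ gives

$$\lim_{\delta\to0}\limsup_N\frac1n\mathbb E\|\hat\chi_\delta-\hat\chi_0\|^2=0.\tag{8}$$

The pointwise form of Duncan's formula [25] reads

$$\iota_\delta-\iota_0=\frac12\int_0^\delta\|\chi-\hat\chi_u\|^2du+\int_0^\delta\langle\chi-\hat\chi_u,dB_u\rangle.$$

The stochastic integral has variance $O(N)$. So (a) and (8) show that $\|\chi-\hat\chi_0\|^2/n$ concentrates around its mean. Hence

$$(X_R-M)^\top(X_R-M)/n\to D\quad\text{in probability}.$$

Let $\Sigma$ be the posterior covariance of $\chi$ at time $0$. Comparison with a linear estimator gives

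$$\mathbb E\|\hat\chi_\delta-\hat\chi_0\|^2\ge\mathbb E\operatorname{Tr}\big[\delta\Sigma^2(1+\delta\Sigma)^{-1}\big]\ge\mathbb E\|\Sigma\|_{\rm op}-\delta^{-1}.$$

By (8), $\mathbb E\|\Sigma\|_{\rm op}=o(n)$. Two independent posterior samples therefore satisfy $(X_R^1-M)^\top(X_R^2-M)/n\to0$.

*Step 2: the posterior of row $i$ is Gaussian.* The model is invariant under rotations of the reservoir. So $(X_i^1-M_i,\,X_i^2-M_i)$ has the law of the projections of $X_R^1-M$ and $X_R^2-M$ on an independent uniform unit vector.

By Step 1, this pair converges to two independent $\mathcal N(0,D)$ vectors. A second moment computation then shows that the centered posterior law of $X_i$ converges in probability to $\mathcal N(0,D)$.

Let $\mu^0$ be the posterior law of $X_i$ given all data except $A_i$. These random measures are tight, since $\mathbb E\mu^0=\mathsf g$. Bayes' formula for adding $A_i$ is continuous. Thus every limit in law of $\mu^0$ is Gaussian with precision $D^{-1}-\sigma=1+\gamma$.

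The identity $\mathbb E\mu^0=\mathsf g$ forces the mean of this Gaussian to have law $\mathcal N(0,1-(1+\gamma)^{-1})$. Hence $\mu^0$ converges in law to the posterior of a Gaussian channel with SNR $\gamma$. Fourth moments are bounded in expectation, so this also holds in the $W_2$ topology.

*Step 3: changing the type.* Let $\ell=d\lambda/d\mathsf g$. Changing the law of row $i$ to $\lambda$ reweights the model by $\ell(X_i)$.

For any SNR $\varrho$, consider the MMSE matrix of row $i$, and the information carried by $A_i$ given the other data. Both are expectations of $W_2$-continuous functionals of $\mu^0$, bounded by $C\int\|z\|^2\mu^0(dz)$. By Step 2, they converge to $m_\lambda(\varrho+\gamma)$ and $I_\lambda(\varrho+\gamma)-I_\lambda(\gamma)$. This proves item 1, and item 2 for changes of SNR.

It remains to change the law from $\mathsf g$ to $\lambda$ at SNR $\sigma$. With $L=\mathbb E[\ell(X_i)\mid Y,A]$, the change in $\mathcal I$ is exactly

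$$\mathbb E\big[(\ell(X_i)-1)\,\iota\big]-\mathbb E[L\log L].\tag{9}$$

By Step 2, $\mathbb E[L\log L]$ converges to the relative entropy between the output laws of a channel with SNR $\sigma+\gamma$ under the inputs $\lambda$ and $\mathsf g$. These inputs have equal second moments, so the limit is $I_{\mathsf g}(\sigma+\gamma)-I_\lambda(\sigma+\gamma)$.

For the first term of (9), note that $\mathbb E[\iota\mid X_R]-\mathbb E\iota$ is $SO(n)$-invariant. By (a), its $L^2$ norm is $o(N)$.

Expand $\ell-1=\sum_{k\ge1}\ell_k$ in Hermite components. Equality of second moments gives $\ell_2=0$. Let $O$ be Haar on $SO(n)$. By Mehler's formula, the projection of $\ell(X_i)-1$ on the invariant functions has squared norm

$$\sum_k\|\ell_k\|_{L^2}^2\,\mathbb E\,O_{11}^k\le\|\ell\|_{L^2}^2\,\mathbb E\,O_{11}^4\le\frac{3\|\ell\|_{L^2}^2}{n^2}.$$

By Cauchy–Schwarz, the first term of (9) tends to zero. ∎

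## Appendix C Proof of the Formula for the Bayes Risk (Theorem 1)

### C.1 Every Limit Is a Fixed Point

Consider $\lfloor tN\rfloor$ rows of type $(\pi,s)$, with the remaining rows of type $(\mathsf g,\varrho)$. By (b), along a subsequence $\mathcal I/N$ converges locally uniformly to a continuous function $f(t,\varrho)$. This function is concave in $\varrho\succ0$.

Call $(t,\varrho)$ *smooth* if $t<1$ and $f(t,\cdot)$ is differentiable at $\varrho$. At smooth points, define $\gamma(t,\varrho)$ by

$$\nabla_\varrho f=\tfrac{1-t}2\big(1+\varrho+\gamma(t,\varrho)\big)^{-1}.$$

By B.2, $\gamma(t,\varrho)$ is finite, positive semidefinite and increasing in $\varrho$. By concavity, it is continuous on the set of smooth points. Put

$$J_{t,\varrho}(\gamma)=tI_\pi(s+\gamma)+(1-t)I_{\mathsf g}(\varrho+\gamma),$$
$$H_{t,\varrho}(\gamma)=\big(2\nabla J_{t,\varrho}(\gamma)\big)^{-1}-1-\gamma,$$
$$\Phi_{t,\varrho}(\gamma,\rho)=J_{t,\varrho}(\gamma)+\mathcal G(\rho)-I_{\mathsf g}(\gamma+\rho).$$

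The map $H_{t,\varrho}$ is positive definite, by comparison with linear estimation. It is increasing, by Fact 1 applied to a row whose type is random and revealed.

**Proposition 2.** At every smooth point, $\gamma=\gamma(t,\varrho)$ and $\rho=H_{t,\varrho}(\gamma)$ satisfy

$$\gamma=\mathscr F_1(\rho),\qquad f(t,\varrho)=\Phi_{t,\varrho}(\gamma,\rho).$$

*Proof.* By continuity we may assume that $t=p/q$ is rational. We drop the indices on $J$ and $H$.

Take a reservoir of proportion $\varepsilon$. Arrange the other rows in batches of $q$, with $p$ rows of type $(\pi,s)$ and $q-p$ of type $(\mathsf g,\varrho)$. Along a further subsequence, $\mathcal I(\sigma)/N$ converges to a concave function $h_0$. Choose $\sigma_0\in\mathcal K$ where $h_0$ is differentiable, and let $\bar\gamma$ be the limit of $\gamma(\sigma_0)$.

*Step 1: an adaptive path.* We convert the batches one at a time. Let $\mathcal I_j(\sigma)$ and $\gamma_j(\sigma)$ refer to the configuration after $j$ conversions. The next conversion gives all rows of a batch the type $(\mathsf g,\rho_j)$, where

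$$\rho_j=H(\gamma_j(\sigma_0)).$$

These choices are deterministic and bounded, and they do not depend on $\sigma$. By Lemma 5,

$$\mathcal I_{j+1}(\sigma)-\mathcal I_j(\sigma)=q\Lambda_j(\gamma_j(\sigma))+o(1),\qquad\Lambda_j(\gamma)=I_{\mathsf g}(\rho_j+\gamma)-J(\gamma).\tag{10}$$

The error is in $L^1(\mathcal K)$, uniformly in $j$. Moreover,

$$2\nabla\Lambda_j(\gamma)=(1+\gamma+\rho_j)^{-1}-(1+\gamma+H(\gamma))^{-1}.$$

This is $\succeq0$ for $\gamma\succeq\gamma_j(\sigma_0)$ and $\preceq0$ for $\gamma\preceq\gamma_j(\sigma_0)$. Hence $\Lambda_j(\gamma_j(\sigma))$ is increasing on $\{\sigma\succeq\sigma_0\}$ and decreasing on $\{\sigma\preceq\sigma_0\}$.

*Step 2: $\gamma$ does not move.* Take arbitrary sequences $j_N$ and $\sigma_N\to\sigma_0$. Let $h$ be a subsequential limit of $\mathcal I_{j_N}/N$. Summing (10) shows that the continuous function $h-h_0$ is an $L^1$ limit of functions with the two monotonicity properties above. So it has them too.

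Choose $\sigma^-\prec\sigma_0\prec\sigma^+$ at which both $h$ and $h_0$ are differentiable. The gradient of $\mathcal I_{j_N}$ is decreasing. So every limit point $S$ of $\nabla\mathcal I_{j_N}(\sigma_N)/N$ along this subsequence satisfies

$$\nabla h_0(\sigma^+)\preceq\nabla h(\sigma^+)\preceq S\preceq\nabla h(\sigma^-)\preceq\nabla h_0(\sigma^-).$$

Letting $\sigma^\pm\to\sigma_0$ gives $S=\nabla h_0(\sigma_0)$. Thus $\gamma_j(\sigma_N)\to\bar\gamma$ uniformly in $j$. In particular, $\rho_j\to\bar\rho:=H(\bar\gamma)$ uniformly in $j$.

*Step 3: the endpoints.* Choose $\sigma_N\to\sigma_0$ at which the average error in (10) tends to zero. We can require the same of the average errors in Lemma 5(1) for the first and last configurations. Along this sequence:

- $(\mathcal I_{\rm first}-\mathcal I_{\rm last})/N\to(1-\varepsilon)[J(\bar\gamma)-I_{\mathsf g}(\bar\rho+\bar\gamma)]$.
- In the first configuration, the Gaussian rows outside the reservoir have average MMSE matrix tending to $(1+\varrho+\bar\gamma)^{-1}$.
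- In the last configuration, the rows outside the reservoir have average MMSE matrix tending to $(1+\bar\rho+\bar\gamma)^{-1}$.

Now let $\varepsilon\to0$. As a function of $\varrho$, $\mathcal I_{\rm first}/N$ is concave. By (b), it is asymptotically within $O(\sqrt\varepsilon)$ of $f(t,\cdot)$. Convergence of gradients gives $\bar\gamma\to\gamma$, and hence $\bar\rho\to\rho$.

Similarly, $\mathcal I_{\rm last}/N$ is concave in a common shift $\Delta$ of the $\rho_j$. By (b) and (c), it is asymptotically within $O(\sqrt\varepsilon)$ of $\mathcal G(\bar\rho+\Delta)$. Convergence of gradients gives $(1+\rho+\gamma)^{-1}=m(\rho)$, that is, $\gamma=\mathscr F_1(\rho)$. The first item of the list then gives $f=\Phi_{t,\varrho}(\gamma,\rho)$. ∎

### C.2 Selection of the Minimizer

**Lemma 6.** For regular $\pi$, $\nabla\mathscr F_2(\gamma)$ maps every nonzero $\Delta\succeq0$ to a positive definite matrix.

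*Proof.* With $D=\mathbb E\,\mathsf C$, Fact 1 gives

$$\nabla\mathscr F_2(\gamma)[\Delta]=D^{-1}\,\mathbb E[(\mathsf C-D)\Delta(\mathsf C-D)]\,D^{-1}.$$

So it suffices to show that $v^\top\mathsf Cv'$ is nonconstant for all nonzero $v,v'$.

We have $\mathsf C=\nabla^2\psi(y)$, where $y$ has full support and

$$\psi(y)=\log\int e^{\langle y,z\rangle-z^\top(s+\gamma)z/2}\,\pi(dz).$$

Suppose that $v^\top\nabla^2\psi\,v'\equiv c$. Then, for all $b>0$,

$$\psi(bv+bv')-\psi(bv)-\psi(bv')+\psi(0)=cb^2.$$

Since $\psi$ is Lipschitz, $c=0$. Since $\mathsf C\succ0$, the vectors $v$ and $v'$ are not parallel. Divide by $b$ and let $b\to\infty$. The support function $S$ of the ellipsoid then satisfies $S(v+v')=S(v)+S(v')$. This is impossible for nonparallel vectors. ∎

Let $(\gamma_*,\rho_*)$ be any minimizing fixed point. Set $\varrho=\rho_*$ and write $J_t,H_t,\Phi_t$. Call $\gamma$ a *$t$-fixed point* if $\gamma=\mathscr F_1(H_t(\gamma))$, and call $\Phi_t(\gamma,H_t(\gamma))$ its *value*.

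We have $H_0\equiv\rho_*$ and $H_1=\mathscr F_2$. Also $H_t(\gamma_*)=\rho_*$ for all $t$, so $\gamma_*$ is always a $t$-fixed point.

**Lemma 7.** Let $t<1$.

1. Any $t$-fixed point $\gamma\ne\gamma_*$ that is comparable with $\gamma_*$ has a strictly larger value than $\gamma_*$.
2. Some neighborhood of $\gamma_*$ contains no other $t'$-fixed point, for all $t'$ near $t$.

*Proof.* (1) Suppose that $\gamma\succeq\gamma_*$, and put $\rho=H_t(\gamma)$. By Lemma 6, $\mathscr F_2\succ\rho_*$ on the segment $(\gamma_*,\gamma]$. Equivalently, $\nabla J_1\prec\nabla J_0$ there. Hence

$$(J_1-J_0)(\gamma)<(J_1-J_0)(\gamma_*)\qquad\text{and}\qquad\mathscr F_2(\gamma)\succeq\rho.$$

If instead $\gamma\preceq\gamma_*$, the first inequality is unchanged and the second is reversed.

In both cases, Lemma 2 and minimality give $\Phi(\gamma,\rho)\ge\Phi(\gamma_*,\rho_*)$. The claim follows because $\Phi_t=\Phi-(1-t)(J_1-J_0)$.

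(2) Let $\mathcal M=\nabla\mathscr F_2(\gamma_*)\circ\nabla\mathscr F_1(\rho_*)$. This linear map preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones, its spectral radius is an eigenvalue, with an eigenvector $\Delta\succeq0$.

Suppose that the spectral radius exceeds one. Then $\nabla\mathscr F_1(\rho_*)[\Delta]\ne0$, so $\Delta\succ0$ by Lemma 6. Put $\rho_b=\rho_*+b\Delta$ and $\gamma_b=\mathscr F_1(\rho_b)$. For small $b>0$ we have $\mathscr F_2(\gamma_b)\succ\rho_b$. The derivative $\dot\gamma_b$ is nonzero and positive semidefinite, so

$$\frac d{db}\Phi(\gamma_b,\rho_b)=\tfrac12\operatorname{Tr}\Big(\dot\gamma_b\big[(1+\gamma_b+\mathscr F_2(\gamma_b))^{-1}-(1+\gamma_b+\rho_b)^{-1}\big]\Big)<0.$$

Lemma 2 now produces a fixed point with potential below the minimum, a contradiction.

So the spectral radius is at most one. Since $\nabla J_1=\nabla J_0$ at $\gamma_*$, we have $\nabla H_t(\gamma_*)=t\nabla\mathscr F_2(\gamma_*)$. The derivative of $H_t\circ\mathscr F_1$ at $\rho_*$ is therefore $t\mathcal M$. As $1-t\mathcal M$ is invertible, the implicit function theorem gives the claim. ∎

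**Proposition 3.** We have $f(1,\rho_*)=\mathcal R(s)$.

*Proof.* For $t\in[0,1)$, let $\Pi(t)$ be the set of limit points of $\gamma(t',\varrho)$ as $(t',\varrho)\to(t,\rho_*)$ through smooth points. These sets have a closed graph. By Proposition 2 and the boundedness of $\mathscr F_1$, they are nonempty and uniformly bounded. By the same proposition, every element of $\Pi(t)$ is a $t$-fixed point with value $f(t,\rho_*)$.

We claim that $\Pi(t)$ has a largest element. Let $(t,\varrho^+)$ be smooth, with $\varrho^+\succ\rho_*$. By the monotonicity and continuity of $\gamma(\cdot,\cdot)$, every element of $\Pi(t)$ is $\preceq\gamma(t,\varrho^+)$. A limit point of these upper bounds as $\varrho^+\to\rho_*$ belongs to $\Pi(t)$, which proves the claim. In the same way, $\Pi(t)$ has a smallest element.

Let $\mathcal U=\{t\in[0,1):\gamma_*\in\Pi(t)\}$. This set is closed in $[0,1)$. It contains $0$, because $\gamma_*$ is the only $0$-fixed point.

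Let $t\in\mathcal U$. The largest and smallest elements of $\Pi(t)$ are comparable with $\gamma_*$ and have the same value as $\gamma_*$. By Lemma 7(1), both equal $\gamma_*$, so $\Pi(t)=\{\gamma_*\}$.

For $t'$ near $t$, the set $\Pi(t')$ then lies in the neighborhood given by Lemma 7(2). Hence $t'\in\mathcal U$, and $\mathcal U$ is open.

Thus $\mathcal U=[0,1)$, and $f(t,\rho_*)=\Phi_t(\gamma_*,\rho_*)$ for all $t<1$. Let $t\to1$. ∎

Proposition 3 contradicts Lemma 4(d). So, in the original model with a regular prior, $\iota/N\to\mathcal R(s)$ in probability, and hence in mean.

### C.3 General Priors and the Estimation Error

Every $\pi$ satisfying Assumption 1 is a $W_2$ limit of regular priors $\pi_j$. To construct them, truncate and smooth $\pi$, and mix in a small multiple of a continuous density supported on a larger ball. Then restore the second moment by a linear map.

We have $I_{\pi_j}\to I_\pi$. By concavity, $m_{\pi_j}\to m_\pi$ locally uniformly on positive definite matrices. Lemma 3 shows that $\mathcal I/N$ converges for the prior $\pi$, with limit

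$$\mathcal R_\infty(s)=\lim_j\mathcal R_{\pi_j}(s).$$

This function is concave and Lipschitz in $s$. Limits of fixed points are fixed points, so $\mathcal R_\infty(s)\ge\mathcal R(s)$.

For the reverse inequality, let $(\gamma_*,\rho_*)$ be a minimizer for $(\pi,s)$. By Fact 1(2), raising $s$ to $s+\delta1$ raises $\mathscr F_2(\gamma_*)$ by at least $\delta1$. So for large $j$, Lemma 2 applies to $(\gamma_*,\rho_*)$ in the problem $(\pi_j,s+\delta1)$. It gives

$$\mathcal R_\infty(s+\delta1)\le\mathcal R(s)+r\delta/2.$$

Letting $\delta\to0$ proves the formula for the mutual information. The case $s=0$ follows from $0\le I(X;Y,A)-I(X;Y)\le\frac N2\operatorname{Tr}s$.

We turn to the estimation error. For small $\Delta\succeq0$ or $\Delta\preceq0$, Lemma 2 gives

$$\mathcal R(s+\Delta)\le\mathcal R(s)+I_\pi(s+\Delta+\gamma_*)-I_\pi(s+\gamma_*).$$

So wherever $\mathcal R$ is differentiable, every minimizer satisfies $2\nabla\mathcal R(s)=m_\pi(s+\gamma_*)$. Since $m_\pi$ is injective, the minimizer is unique at these points, which have full measure.

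Conversely, suppose the minimizer is unique at $s$. Minimizers at nearby points converge to it, and so do the corresponding gradients. The concave function $\mathcal R$ is therefore differentiable at $s$. Fact 1(1) now gives the convergence of the MMSE matrix. ∎

## Appendix D Proof of the Optimality Result (Theorem 2)

### D.1 State Evolution

Fix a finite set $\mathcal Q\subset\mathcal A$ on which $\tau$ vanishes. Consider vectors $f_1,f_2,\dots\in\mathbb R^N$ and their *outputs* $P(Y)f_j$, $P\in\mathcal Q$. Each $f_j$ is a Lipschitz row-wise function of $A$ and the outputs of $f_1,\dots,f_{j-1}$.

We define limiting variables recursively. The variable $\mathsf F_j$ is the same function of $\mathsf A$ and the earlier limiting outputs. Put

$$\alpha_j=\mathbb E[\mathsf X\mathsf F_j],\qquad\mathsf E_j=\mathsf F_j-\alpha_j^\top\mathsf X,\qquad\mathsf V_{P,j}=\mathsf X^\top\nu(P)\alpha_j+\mathsf Z_{P,j}.$$

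The *noises* $\mathsf Z_{P,j}$ are centered, jointly Gaussian, and independent of $(\mathsf X,\mathsf A)$. Their covariance is such that $\mathbb E[\mathsf V_{P,i}\mathsf V_{Q,j}]$ equals the right side of (11).

Call $f_j$ a *probe* if $\mathsf F_j$ is orthogonal to the noises of the outputs on which it depends. By Gaussian regression, $\mathsf F_j$ is then orthogonal to all the noises.

**Lemma 8.** Suppose that all the $f_j$ are probes. Then the empirical law of the rows of $X$, $A$ and the outputs converges in $W_2$, in probability, to the law above. For all $P,Q\in\mathcal A$,

$$\frac1N\langle P(Y)f_i,Q(Y)f_j\rangle\to\alpha_i^\top\nu(P^\top Q)\alpha_j+\tau(P^\top Q)\,\mathbb E[\mathsf E_i\mathsf E_j].\tag{11}$$

This also holds with columns of $X$ in place of probes.

*Proof.* Write $W=O\tilde WO^\top$, where $O$ is Haar on $O(N)$ and independent of $(\tilde W,X,A)$. Reveal $\tilde W$, $X$, $A$ and $\tilde X=O^\top X$. This determines $\tilde Y=O^\top YO$.

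We reveal further products with $O$ or $O^\top$ one at a time. Suppose that $O$ is known on vectors $b_i$ with a nonsingular limiting Gram matrix. Suppose also that the inner products of a new vector $b$ with itself and the $b_i$ converge. Conditionally, $O$ is Haar on the orthogonal complement, so

$$Ob\simeq\sum_ic_i\,Ob_i+c\,g.\tag{12}$$

Here the $c_i$ are the limiting regression coefficients, $c^2$ is the limiting residual variance, and $g$ is a fresh standard Gaussian vector. If $c=0$, we use (12) without revealing anything, which keeps the Gram matrix nonsingular. The same rule applies to $O^\top$.

We prove the lemma by induction on $j$, together with the statement

$$O^\top(f_j-X\alpha_j)\simeq e_j.$$

The $e_j$ have i.i.d. Gaussian rows with covariances $\mathbb E[\mathsf E_i\mathsf E_j]$, and are independent of $(\tilde Y,\tilde X)$.

Before step $j$, the limits of the revealed vectors span the same space as $\mathsf X$, the earlier $\mathsf E_i$, and the earlier noises. These three groups are mutually orthogonal. The variable $\mathsf E_j$ is orthogonal to the first and third. So (12) for $O^\top$ produces $e_j$.

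Concentration of Gaussian linear and quadratic forms now gives (11). It also shows that, for $P\in\mathcal Q$, the vector $P(\tilde Y)O^\top f_j$ is asymptotically orthogonal to all the $e_i$. Its regression coefficient on $\tilde X$ tends to $\nu(P)\alpha_j$.

Apply (12) to these vectors in turn. Each new output is asymptotically the sum of $X\nu(P)\alpha_j$, a combination of earlier noises, and a fresh Gaussian vector. The covariance is the stated one. Appending independent Gaussian vectors and applying Lipschitz maps preserve $W_2$ convergence, which completes the induction. ∎

**Lemma 9.** Let $f\in\mathbb R^{Nr}$ consist of $r$ probes with limit $\mathsf F=\rho\mathsf X+\mathsf E$. Suppose that $\mathsf E\perp\mathsf X$ and $\mathbb E\,\mathsf E\mathsf E^\top=\rho\succ0$. Put $z=x-(\phi_+(Y)+\rho)^{-1}f$.

Then the Gram matrix of the $r$ blocks of $z$, divided by $N$, converges to $m(\rho)$. Each block is asymptotically orthogonal to $P(Y)f'$ for all $P\in\mathcal A$, whenever $f'$ is a block of $f$ or a probe whose limit is orthogonal to $\mathsf X$ and $\mathsf F$.

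*Proof.* Let $B=\phi_+(Y)+\rho$ and $e=f-\rho x$, so that $z=B^{-1}(\phi_+(Y)x-e)$. For $Q\in M_r(\mathcal A)$, (11) and (3) give

$$\langle Q(Y)f,z\rangle/N\to\nu_r(\rho Q^\top B^{-1}\phi_+)-\tau_r(Q^\top B^{-1}\rho)=0.$$

For probes orthogonal to $\mathsf X$ and $\mathsf F$, both terms in (11) vanish.

Finally, let $S$ be a symmetric $r\times r$ matrix. By the orthogonality just proved, $\langle Sz,z\rangle/N$ has the same limit as $\langle Sx,z\rangle/N$. This limit is $\nu_r(SB^{-1}\phi_+)=\operatorname{Tr}(S\,m(\rho))$. ∎

### D.2 The Lower Bound

We first rewrite an arbitrary iterative algorithm in terms of probes. From each vector formed in round $t$, subtract a linear combination of earlier outputs so that the result is a probe.

Multiplying the original vector by $Q(Y)$ then gives a finite sum of terms $P(Y)f_j$, where each $f_j$ is a probe from a round $\le t$. Each term is $\tau(P)f_j$ plus an output of $f_j$. By induction, everything computed in $t$ rounds is a Lipschitz function of $A$ and finitely many outputs of probes from rounds $\le t$. We include the columns of $A$ among the probes of round one.

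By Lemma 8, any finite family of such outputs is asymptotically a Gaussian channel, with noise independent of $(\mathsf X,\mathsf A)$. We claim that its SNR is $\preceq\gamma_t$. This implies the lower bound in Theorem 2. The claim is trivial for $t=0$; suppose it holds for $t-1$.

Let $\mathcal E$ be the span of the limiting probes from rounds $\le t$. They depend on $\mathsf A$ and on outputs with some SNR $\gamma'\preceq\gamma_{t-1}$. Project $\mathsf X$ on $\mathcal E$. The error matrix is $\succeq m_\pi(s+\gamma')\succ0$, so we can write it as $(1+\rho)^{-1}$. Here $\rho\succeq s$.

Multiplying the projection by $1+\rho$ gives a vector $\mathsf F$ as in Lemma 9. The part of $\mathcal E$ orthogonal to $\mathsf F$ is orthogonal to $\mathsf X$.

Probes are orthogonal to all noises. So the best linear combination of $\mathsf F$ with outputs of SNR $\gamma$ has error matrix $(1+\rho+\gamma)^{-1}$. We use this twice.

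First take the earlier outputs. A linear estimator is no better than the posterior mean, so $(1+\rho+\gamma')^{-1}\succeq m_\pi(s+\gamma')$. Hence

$$\rho\preceq\mathscr F_2(\gamma')\preceq\rho_t.$$

Now take any finite family of outputs of probes from rounds $\le t$. By Lemma 9, no linear combination of them with $\mathsf F$ has error matrix below $m(\rho)$. So their SNR $\gamma$ is finite and $(1+\rho+\gamma)^{-1}\succeq m(\rho)$. Therefore

$$\gamma\preceq\mathscr F_1(\rho)\preceq\gamma_t,$$

which proves the claim.

### D.3 Attaining the Bound

If $\pi$ is Gaussian or has bounded support, its posterior covariances are bounded, so each $\eta_t$ is Lipschitz. We show by induction that $u_t$ in (5) has limit $\gamma_t\mathsf X+\mathsf Z_t$, where $\mathsf Z_t\sim\mathcal N(0,\gamma_t)$ is independent of $(\mathsf X,\mathsf A)$.

Assume this for $t-1$, and let $D=m_\pi(s+\gamma_{t-1})$. The mean Jacobian of $\eta_{t-1}$ in $u$ is $D$. By Gaussian integration by parts, the blocks of $f_t$ are therefore probes. By the tower property, their limit $\mathsf F$ satisfies

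$$\mathbb E\,\mathsf F\mathsf X^\top=D^{-1}(1-D)-\gamma_{t-1}=\rho_t,\qquad\mathbb E\,\mathsf F\mathsf F^\top=\rho_t(D^{-1}-\gamma_{t-1})=\rho_t(1+\rho_t).$$

So Lemma 9 applies with $\rho=\rho_t$. Put $m=m(\rho_t)$.

The entries of $m^{-1}(\phi_++\rho_t)^{-1}-1$ are annihilated by $\tau$. By Lemma 8, $u_t$ has a limit $\mathsf U=\beta\mathsf X+\mathsf Z_t$ with Gaussian noise. By Lemma 9, the residual $\mathsf X-m(\mathsf U+\mathsf F)$ has second moment $m$ and is orthogonal to $\mathsf U$ and $\mathsf F$.

Pairing the residual with $\mathsf X$ gives $1-m(\beta+\rho_t)=m$, so $\beta=\gamma_t$. Pairing it with $\mathsf U$ gives

$$\operatorname{Cov}\mathsf Z_t=(m^{-1}-\gamma_t-\rho_t)\gamma_t=\gamma_t.$$

This completes the induction. The estimate $\eta_t(u_t,A)$ therefore has limiting error matrix $m_\pi(s+\gamma_t)$. ∎
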